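# Counting and Reaching the Equilibria of Federated Learning with Non-Monotonic Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), an additional participant can improve the model or degrade it. Li, Luo, Huang and Luo quantified these non-monotonic network effects and proposed the SWAN mechanism to coordinate $I$ types of clients. Working in the low-heterogeneity regime of their model, we ask how many equilibria SWAN has and how long clients need to reach one. For each nonconstant, twice continuously differentiable utility, the worst-case number of strict equilibria is $\Theta(I)$, $\Theta(I^2)$ or $2^{I-O(\log I)}$. Their curvature condition on the utility is exactly what excludes the last case. Under this condition, with costs proportional to data size, the maximum number of nonempty strict equilibria over all utilities and populations is $\lfloor (I+1)^2/4\rfloor$. Under the same condition and for arbitrary costs, types that move as blocs in random order reach an exact equilibrium in $O(I^9)$ expected steps, independently of all numerical parameters. An adversarial order can take exponentially many steps.

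## I. Introduction

An FL incentive mechanism predicts an outcome only to the extent that its equilibria are understood. If clients join in a fixed order as the federation grows, the possible equilibria are nested and easy to search. Li *et al.* [1], [2] showed that FL is less orderly: whether a client helps depends on who else participates. Their Model Trading and Sharing (MoTS) framework lets each client join the training, buy the model or abstain. Their SWAN mechanism chooses prices and rewards to align these decisions.

The formulation in [1] treats the clients' equilibrium as unique. Non-monotonicity gives a reason to doubt this. A few large clients can form a federation that small clients would spoil, while many small clients can form one that does not need the large clients. With $I$ types there are $2^I$ candidate federations. This leads to the following question.

**Key Question.** *How many equilibria can non-monotonic network effects create under SWAN, and can self-interested clients reach one quickly?*

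Our results concern the low-heterogeneity regime of [1].

- *Exact Equilibrium Count:* Under the curvature condition of [1], all nonempty strict equilibria, for all applications, lie in one family of at most $I(I+1)/2$ coalitions. With costs proportional to data size, at most $\lfloor (I+1)^2/4\rfloor$ of them coexist. Both bounds are attained for every $I$.
- *A Trichotomy of Utilities:* For each nonconstant $C^2$ utility, the worst-case number of strict equilibria is linear, quadratic or exponential. The curvature condition is necessary and sufficient for a polynomial count.
- *Strongly Polynomial Convergence:* Under the curvature condition, types that move as blocs reach an exact equilibrium in polynomially many expected steps if the order is random. The bound depends on $I$ alone. It fails for adversarial orders, and it can fail for every order without the condition.

Section II reviews related works, and Section III gives the model. Section IV presents the results, and Section V concludes. The proofs are in the Appendix.

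## II. Related Works

**Equilibria of FL Participation.** Hu *et al.* [3] prove convergence of participation dynamics when the response to the expected federation size is monotone. Donahue and Kleinberg [4] study optimal and stable partitions of clients. Potential games have been used to analyze the uniqueness of training effort [5] and the stability of clustered FL [6], and the latter work lists convergence complexity as a remaining problem. These results do not bound the number of equilibria or the convergence time in the model of [1].

**Low-Rank Optimization and Local Search.** A convex function of a few linear forms can be maximized over the cube by listing the cells of a hyperplane arrangement [7], [8]. Local optima in clustering have a similar separation property [9]. Our upper bound of $I(I+1)/2$ applies this known technique. Our contributions to the count are the matching constructions, the bound on coexisting equilibria and the trichotomy.

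Counting cells does not bound the dynamics, because a single move can leave the family of separable coalitions. Local search can take exponential time [10], and its speed can depend on the order of moves [11]. Babichenko [12] proves fast convergence to approximate equilibria when players have small influence on one aggregate. We treat exact equilibria, two aggregates and arbitrarily influential players. Our proof combines the arrangement with multiplicative rounding of the kind used for approximate Pareto sets [13].

## III. System Model and Problem Formulation

### A. Heterogeneous Clients

Type $i\in\mathcal I=\{1,\dots,I\}$ consists of $N_i$ clients with data size $D_i$ and participation cost $C_i$. Types are sorted by data size, and $N=\sum_iN_i$. If $K_i$ clients of type $i$ participate, the generalization error of [1] can be written as

$$
\varepsilon=\sigma^2+\frac{A}{K^2},\qquad K=\sum_iK_i,\qquad A=\sum_iK_ia_i,\qquad a_i=\frac{d\gamma^2}{D_i}-\sigma^2 .
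$$

Here $d$ is the dimension, $\gamma^2$ the data variance and $\sigma^2$ the client variance. We assume **low heterogeneity** throughout, meaning that all $a_i>0$. A *population* specifies $(N_i,D_i,C_i)_{i\in\mathcal I}$ and $d\gamma^2$.

The *precision* of the model is $q=1/(\varepsilon-\sigma^2)=K^2/A$. We set $q=0$ if nobody participates.

### B. Model Utility

The utility $U$ is nonnegative, nonincreasing, nonconstant and $C^2$ on $(\sigma^2,\infty)$. Let

$$
V(q)=U(\sigma^2+1/q),\qquad V(0)=U(+\infty),\qquad \kappa(\varepsilon)=(\varepsilon-\sigma^2)U''(\varepsilon)+2U'(\varepsilon).
$$

**Definition 1 (Admissible Utility).** $U$ is *admissible* if it satisfies the curvature condition $\kappa\ge0$ of [1] on $(\sigma^2,\infty)$.

Since $V''(q)=(\varepsilon-\sigma^2)^3\kappa(\varepsilon)$, admissibility means that $V$ is convex. An admissible utility therefore diverges as $\varepsilon\downarrow\sigma^2$. Low heterogeneity is thus the only regime in which it can be finite for every coalition.

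### C. The Game Induced by SWAN

For an error requirement $\varepsilon_{\rm req}$ with multiplier $\lambda\ge0$, SWAN uses the Lagrangian

$$
L(\boldsymbol K)=NV(q)-\sum_iK_iC_i+\lambda\Big(q-\frac1{\varepsilon_{\rm req}-\sigma^2}\Big).
$$

A state is *all-or-none* if $K_i\in\{0,N_i\}$ for every $i$. Let $\theta$ be the multilinear interpolation of $L$ from these states, and let $L_0=\min L$. After transfers, every participant and every buyer receives $\tau[\theta(\boldsymbol K)-L_0]\ge0$, where $\tau>0$ is a constant. An abstaining client receives zero.

We identify an all-or-none state with its set $S$ of participating types, and let all other clients buy. Write $c_i=N_iC_i/N$, and $x(S)=\sum_{i\in S}x_i$ for any vector $x$. Up to an additive constant, $L/N$ equals

$$
\Phi(S)=G(q_S)-c(S),\qquad G(q)=V(q)+\lambda q/N. \tag{1}
$$

The *neighbors* of $S$ are the sets $S\triangle\{i\}$. Since $\theta$ is affine in $K_i$, a type-$i$ client who switches between joining and buying gains a positive multiple of $\Phi(S\triangle\{i\})-\Phi(S)$. Hence $S$ is a Nash equilibrium exactly when it is a local maximum of $\Phi$.

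An equilibrium is *strict* if every unilateral deviation loses. This is impossible when $0<K_i<N_i$, because an affine function cannot decrease in both directions. At a strict local maximum we also have $\theta>L_0$, so abstaining loses. Thus **the strict equilibria of SWAN are exactly the strict local maxima of $\Phi$**.

### D. Revision Dynamics

The process starts at an all-or-none state, such as the empty federation. In each step one type is *polled*. Its clients respond in turn, each switching if this strictly raises its payoff. Because $\theta$ is affine in $K_i$, either all of them switch or none does.

We call such a switch a *move*, and a sequence of moves an *improvement path*. Our problem is to bound the number of strict equilibria and the duration of this process.

## IV. Equilibrium Analysis with Network Effects

### A. The Structure of Equilibria

**Illustrative Example: Three Client Types.** Let $\sigma^2=\lambda=0$, $d\gamma^2=12$, $(D_i)=(4,2,1)$, $(N_i)=(1,2,4)$ and $C_i=0.525D_i$. The admissible utility $U(\varepsilon)=\varepsilon^{-1}+10\varepsilon^{-16}$ gives these values.

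| $S$ | $\emptyset$ | $\{1\},\{2\},\{3\}$ | $\{1,2\},\{2,3\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|
| $q_S$ | $0$ | $1/3$ | $3/5$ | $25/51$ | $7/9$ |
| $\Phi(S)$, rounded | $0$ | $0.033$ | $0.003$ | $-0.110$ | $0.057$ |

There are four strict equilibria, and three of them are suboptimal. Each is a *band*, that is, a nonempty set of consecutive types.

**General Characterization.** Plot the types as points $(1/D_i,C_i)$. Let $\mathcal F$ be the family of nonempty sets of types that lie below some nonvertical line, with all other types strictly above it. This family does not depend on the utility, the requirement or the numbers $N_i$.

**Theorem 1.** *Let $U$ be admissible and $\lambda\ge0$.*

1. *Every nonempty strict equilibrium belongs to $\mathcal F$, and $|\mathcal F|\le I(I+1)/2$. Some maximizer of $\Phi$ belongs to $\mathcal F\cup\{\emptyset\}$.*
2. *Suppose that $C_i$ is a convex function of $1/D_i$, as it is when costs are proportional to data size. Then every nonempty strict equilibrium is a band, and there are at most $\lfloor(I+1)^2/4\rfloor$ of them.*
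3. *For every $I$, the bound in part 2 is attained with $\sigma^2=\lambda=0$, proportional costs and a suitable admissible utility.*
4. *For every $I$, there is a population with $\sigma^2=0$ and $U=1/\varepsilon$ in which each of the $I(I+1)/2$ bands is the unique welfare optimum for some error requirement. It is a strict equilibrium for a corresponding multiplier.*

The proof is in Appendix A. The cells of a line arrangement can be listed in polynomial time, so the platform can find SWAN's best equilibrium without examining $2^I$ states.

Part 2 also describes who stays out. Clients below the band contribute too much noise, and clients above it cost too much. Part 4 shows that a stricter requirement need not enlarge the optimal federation, which may instead pass through every band.

### B. The Role of the Utility Function

Part 3 of Theorem 1 tailors the utility to the population. We now fix $\sigma^2$ and $U$, which need not be admissible. Let $E_U(I)$ be the largest number of strict equilibria over all $I$-type populations and all $\lambda\ge0$.

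**Theorem 2.** *Exactly one of the following holds, with implied constants depending on $U$ and $\sigma^2$.*

1. *$\kappa\equiv0$, and $E_U(I)=\Theta(I)$.*
2. *$\kappa\ge0$ with $\kappa\not\equiv0$, and $E_U(I)=\Theta(I^2)$.*
3. *$\kappa<0$ somewhere, and $\Omega(2^I/\sqrt I)\le E_U(I)\le2^I$.*

*All three lower bounds hold with $\lambda=0$ and costs proportional to data size.*

The proof is in Appendix B. In the quadratic case, the two ends of the band can be made to move independently, and each end has linearly many resting points. In the exponential case, similar types become substitutes, and any half of them is stable.

The distinction matters for natural utilities. Every bounded utility falls in case 3. The experimental utility $40\varepsilon^{-16}$ of [1] has $\kappa=640\varepsilon^{-18}(15\varepsilon-17\sigma^2)$. It falls in case 2 for i.i.d. data and in case 3 for every $\sigma^2>0$.

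### C. Convergence to an Equilibrium

**Convergence Challenge.** Every move raises $\Phi$, so improvement paths are finite. They can nevertheless be long, even when equilibria are few.

**Proposition 1.**

1. *For every admissible $U$ and all large $I$, some population with proportional costs and $\lambda=0$ has an improvement path of $2^{I/4-O(1)}$ or more moves.*
2. *There is a smooth, strictly decreasing, inadmissible $U$, with $\sigma^2=\lambda=0$, such that for every $I$ some population needs at least $2^{\lfloor I/2\rfloor}$ moves to reach an equilibrium from the empty federation, in every order.*

**Fast Convergence.** Admissibility and random polling together remove this obstacle.

**Theorem 3.** *Let $U$ be admissible, and consider any population, any $\lambda\ge0$ and any all-or-none initial state.*

1. *If each move leads to a neighbor with the largest value of $\Phi$, an exact Nash equilibrium is reached within $(I+1)^8$ moves.*
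2. *If types are polled independently and uniformly at random, an exact Nash equilibrium is reached within $I(I+1)^8$ polls in expectation.*

Appendix C proves Theorem 3, and Appendix D proves Proposition 1. The idea behind Theorem 3 is to give each of the $2^I$ coalitions one of polynomially many labels. Once the process has matched the best neighbor of a non-equilibrium coalition, that coalition's label never appears again.

The bounds require no minimum gain per move and no limit on a type's influence. The theorem also covers individual revisions if the platform uses $L$ in place of $\theta$. Treating each client as its own type gives at most $N(N+1)^8$ expected polls.

## V. Conclusion

Under low heterogeneity, SWAN need not have a unique equilibrium. With the curvature condition of [1], it has at most quadratically many strict equilibria, and random type-by-type revision converges in strongly polynomial expected time. Any violation of the condition permits exponentially many strict equilibria.

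Several questions remain. We do not claim that the exponent in Theorem 3 is tight. We have not counted weak or mixed equilibria. We also do not know whether convergence stays polynomial when clients of different types interleave their revisions under the interpolated payoff $\theta$.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $G$ in (1) be convex, nondecreasing and continuous on $[0,\infty)$, and differentiable on $(0,\infty)$. For $S\ne\emptyset$, put*

$$
t=K_S/A_S,\qquad \alpha=2tG'(q_S),\qquad \beta=t^2G'(q_S),\qquad g_i=N_i(\alpha-\beta a_i)-c_i .
$$

*Then every $Y\subseteq\mathcal I$ satisfies*

$$
\Phi(Y)\ge\Phi(S)+g(Y)-g(S). \tag{2}
$$

*If $G$ is strictly convex and $Y$ is a neighbor of $S$, the inequality is strict.*

*Proof.* We have $q_Y\ge2tK_Y-t^2A_Y$, with equality exactly when $K_Y=tA_Y$. In particular, equality holds for $Y=S$. Combining this with $G(q_Y)\ge G(q_S)+G'(q_S)(q_Y-q_S)$ gives (2).

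If $G$ is strictly convex, then $G'(q_S)>0$. Equality in (2) then requires $q_Y=q_S$ and $K_Y=tA_Y$. These imply $K_Y=K_S$, which fails for a neighbor. ∎

**Part 1.** Let $S\neq\emptyset$ be a strict local maximum. Applying (2) to its neighbors gives $g_i>0$ on $S$ and $g_i<0$ off $S$. The sign of $g_i$ is that of $N(\alpha-\beta a_i)-C_i$, and $a_i$ is affine in $1/D_i$. Hence $S\in\mathcal F$. If $G$ is strictly convex, the same argument applies to every nonempty local maximum.

Members of $\mathcal F$ correspond to cells of the arrangement of the $I$ lines $\{(u,v):u-v/D_i=C_i\}$. There are at most $1+I(I+1)/2$ cells, and one of them gives the empty set.

For the last assertion, replace $G$ by $G+\delta q^2$. All maximizers then lie in the finite family $\mathcal F\cup\{\emptyset\}$. Now let $\delta\downarrow0$.

**Part 2.** An affine function exceeds a convex function on an interval, so every member of $\mathcal F$ is a band. Pair each band containing an even number of types with the band obtained by deleting its last type. These pairs are disjoint, and each contains at most one strict local maximum. The count is therefore at most the number of odd bands, which is

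$$
I+(I-2)+\cdots=\lfloor(I+1)^2/4\rfloor .
$$

**A common construction.** Let $\sigma^2=0$, choose positive integers $y_0<\dots<y_I$, and set

$$
N_i=y_i-y_{i-1},\qquad a_i=y_i+y_{i-1},\qquad c_i=\tfrac12\ln(y_i/y_{i-1}).
$$

Taking $d\gamma^2$ to be a common multiple of the $a_i$ makes the data sizes integers. For the band $S=\{i+1,\dots,j\}$, all sums telescope:

$$
K_S=y_j-y_i,\qquad A_S=y_j^2-y_i^2,\qquad q_S=\frac{y_j-y_i}{y_j+y_i},\qquad c(S)=\operatorname{artanh}q_S .
$$

We use two choices of $y$. If $y_i=2^i$, then $C_i$ is proportional to $D_i$. If $y_i=y_0+i$, then $N_i=1$ and $C_i=N\operatorname{artanh}(1/a_i)$. In both cases, $C_i$ is convex in $1/D_i$.

Let $h$ be a smooth function on $[0,\infty)$ that equals $\operatorname{artanh}$ from $0$ to beyond the largest band precision. Choose it with $h'\ge1$, and with $h''>0$ on $(0,\infty)$. By the strictly convex case of part 1, every maximizer of $h(q_Y)-c(Y)$ is a band or is empty. All these sets have value zero. Therefore

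$$
c(Y)\ge h(q_Y),\quad\text{with equality exactly for bands and }\emptyset. \tag{3}
$$

**Part 3.** Take $y_i=2^i$. A band of $m$ types has precision $q_m=(2^m-1)/(2^m+1)$. Choose a smooth $\psi\le1$ with compact support in $(0,\infty)$ such that $\psi(q_m)=1$ for odd $m\le I$ and $\psi(q_m)=0$ for even $m\le I$.

For small $\delta>0$, the function $V=h+\delta\psi$ is increasing and convex, so it defines an admissible utility. By (3), $\Phi=\delta$ on odd bands and $\Phi<\delta$ elsewhere. No two odd bands are neighbors, so each is a strict equilibrium.

**Part 4.** Take $y_i=y_0+i$ with $y_0>I^2$. Distinct bands have distinct precisions. Indeed, $y_j/y_i=y_{j'}/y_{i'}$ gives

$$
y_0(j+i'-j'-i)=j'i-ji' .
$$

The right side has absolute value less than $y_0$, so both sides vanish. Thus $\{j,i'\}=\{j',i\}$, and $j\ne i$ forces $(i,j)=(i',j')$.

Now let $V(q)=q$. For a band $S$, choose $\lambda=N(h'(q_S)-1)\ge0$. By (3) and strict convexity,

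$$
\Phi(Y)\le h'(q_S)q_Y-h(q_Y)\le\Phi(S),
$$

with equality throughout only for $Y=S$. Every state is all-or-none because $N_i=1$, so $S$ uniquely maximizes the Lagrangian. It meets the requirement $\varepsilon_{\rm req}=1/q_S$ with equality. It is therefore the unique constrained welfare optimum, with multiplier $\lambda$, and a strict equilibrium. ∎

### B. Proof of Theorem 2

Fix $t>0$ with $V'(t)>0$, and fix $\rho\in(0,1)$. For signs $s,s'\in\{\pm1\}$, define

$$
H_{ss'}=t^2V''(t)(1-s\rho)(1-s'\rho)+2tV'(t)\,ss'\rho^2 .
$$

Given weights $\omega_i>0$, signs $s_i$ and real numbers $b_i$ for $i\in[n]=\{1,\dots,n\}$, let

$$
Q(Y)=\frac12\sum_{i,j\in Y}H_{s_is_j}\omega_i\omega_j-\sum_{i\in Y}\omega_ib_i .
$$

**Lemma 2.** *There is a $B_0$, depending only on $V,t,\rho$, with the following property. For every such $Q$ and every $B\ge B_0$, some population with types $\mathcal B\sqcup[n]$, $|\mathcal B|=B$, proportional costs and $\lambda=0$ satisfies:*

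- *(a) $Q(Y)>Q(Y')$ implies $\Phi(\mathcal B\cup Y)>\Phi(\mathcal B\cup Y')$;*
- *(b) removing a type of $\mathcal B$ from any $\mathcal B\cup Y$ strictly lowers $\Phi$.*

*Proof.* First allow real masses $m_i$ in place of $N_i$, and set $c_i=(1-\rho^2)V'(t)\,m_i/a_i$. Give each type of $\mathcal B$ mass $1/B$ and parameter $a=1/t$. Together they have $(K,A)=(1,1/t)$ and precision $t$.

At this point, the derivative of $V(K^2/A)$ in direction $(1,a)$, minus the cost per unit mass, is

$$
\phi(a)=V'(t)\,\frac{\rho^2-(1-ta)^2}{a}.
$$

The second derivative in directions $(1,a)$ and $(1,a')$ is

$$
t^2V''(t)(2-ta)(2-ta')+2tV'(t)(1-ta)(1-ta').
$$

Since $\phi(1/t)>0$, property (b) holds for $Y=\emptyset$ once $B$ is large enough. This defines $B_0$.

The function $\phi$ has simple zeros at $(1\pm\rho)/t$. For small $\eta>0$, give type $i\in[n]$ mass $\eta\omega_i$, and choose $a_i=(1+s_i\rho)/t+O(\eta)$ with $\phi(a_i)=-\eta b_i$. Taylor's theorem yields

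$$
\Phi(\mathcal B\cup Y)=\Phi(\mathcal B)+\eta^2Q(Y)+o(\eta^2).
$$

For small $\eta$ this gives (a), and (b) follows by continuity.

These finitely many strict inequalities survive small perturbations. We may therefore take all $m_i$ and $a_i$ rational, with the $a_i$ distinct. For a large integer $M$ clearing the denominators, set $N_i=Mm_i$ and $d\gamma^2/D_i=Ma_i$, choosing $d\gamma^2$ so that the $D_i$ are integers.

In terms of the unscaled sums $K$ and $A$, the resulting precisions are $K^2/(A-\sigma^2K/M)$. They converge to $K^2/A$, so the inequalities persist for large $M$. Finally, $C_i=Nc_i/N_i$ is proportional to $D_i$. ∎

By Lemma 2, strict local maxima of $Q$ give distinct strict equilibria. Adjusting $B$ by a bounded amount covers every large $I$. Note also that $V''(t)\ne0$ implies $V'(t)>0$, since $V'\ge0$ on both sides of $t$.

**A chain of equilibria.** Suppose $H=H_{ss}>0$. Take $2k$ types of sign $s$ and weight $1$, with $b_{2l-1}=b_{2l}=(2l-1)H$ for $1\le l\le k$. From the prefix $\{1,\dots,2l\}$, adding a type changes $Q$ by at most

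$$
H(2l+\tfrac12)-(2l+1)H=-H/2 .
$$

Removing a type changes it by at most $(2l-1)H-H(2l-\tfrac12)=-H/2$. All $k+1$ even prefixes are thus strict local maxima.

**Case 1.** Here $V$ is affine with positive slope, so $H_{++}>0$. One chain gives $\Omega(I)$ strict equilibria.

For the upper bound, $G'$ is a positive constant. Each $g_i$ in Lemma 1 is then a quadratic polynomial in the single variable $t$. These polynomials have at most $2I+1$ sign patterns without zeros, and each nonempty strict equilibrium is the positive set of one of them.

**Case 2.** The upper bound is Theorem 1. For the lower bound, choose $t$ with $V''(t)>0$ and set

$$
\rho^2=\frac{tV''(t)}{tV''(t)+2V'(t)}.
$$

Then $H_{+-}=0$, while $H_{++}$ and $H_{--}$ are positive. Take one chain of each sign. The function $Q$ is the sum of the two chain functions, so it has at least $(k+1)^2$ strict local maxima on $4k$ types.

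**Case 3.** Choose $t$ with $V''(t)<0$, and take $\rho$ small enough that $H=H_{++}<0$. Use $n$ types of sign $+1$ and weight $1$, with $b_i=kH$ and $k=\lfloor n/2\rfloor$. Up to a constant, $Q(Y)=\frac H2(|Y|-k)^2$. All $\binom nk=\Omega(2^n/\sqrt n)$ sets of size $k$ are strict local maxima. The upper bound holds because strict equilibria are all-or-none. ∎

### C. Proof of Theorem 3

Write $\Phi^+(S)=\max_i\Phi(S\triangle\{i\})$.

**Lemma 3.** *For admissible $U$, the subsets of $\mathcal I$ can be given at most $(I+1)^8$ labels so that $S$ and $S'$ have different labels whenever*

$$
\Phi(S')\ge\Phi^+(S)>\Phi(S). \tag{4}
$$

*Proof.* **Step 1: triangulation.** Let $\Delta=\{(\alpha,\beta,\zeta)\ge0:\alpha+\beta+\zeta=1\}$. For $p=(\alpha,\beta,\zeta)$, put

$$
g_i^p=N_i(\alpha-\beta a_i)-\zeta c_i .
$$

The $I$ lines $g_i^p=0$ cut $\Delta$ into convex polygons. Triangulate these without adding vertices. There are at most $\binom I2$ interior vertices and $2I+3$ boundary vertices, so Euler's formula gives at most $I^2+I+1$ triangles.

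Fix a triangle with corners $p_1,p_2,p_3$. No $g_i^p$ changes sign on it. Let $T$ be the set of types for which $g_i^p\ge0$ throughout the triangle. For $j=1,2,3$, define

$$
r_j(Y)=\sum_{i\in Y\triangle T}|g_i^{p_j}|=g^{p_j}(T)-g^{p_j}(Y).
$$

Each $r_j(Y)$ is a subset sum of $I$ fixed nonnegative numbers.

**Step 2: rounding subset sums.** Let $0\le x_1\le\dots\le x_I$ have partial sums $X_k$, with $X_0=0$. For a positive subset sum $r$, let $k$ be the least index with $r\le X_k$. Then $r>X_{k-1}$, so the subset contains an index of at least $k$, and $r\ge x_k$. Adding the two inequalities gives $r\in(X_k/2,X_k]$.

Split each of these $I$ intervals into $I$ equal buckets, and add one bucket for zero. Every subset sum is then assigned to one of at most $I^2+1$ buckets. Two values $r,r'$ in the same bucket satisfy

$$
r\le(1+1/I)\,r'. \tag{5}
$$

**Step 3: labels.** The empty set receives its own label. For $S\neq\emptyset$, take $(\alpha,\beta)$ from Lemma 1 and choose a triangle that contains a positive multiple of $(\alpha,\beta,1)$. Label $S$ by this triangle and by the buckets of $r_1(S),r_2(S),r_3(S)$. The number of labels is at most

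$$
1+(I^2+I+1)(I^2+1)^3\le(I+1)^8 .
$$

**Step 4: separation.** Suppose $S$ and $S'$ satisfy (4) and share a label. They are distinct, so both are nonempty. Let $(\alpha',\beta')$ be the coefficients of Lemma 1 at $S'$. Write $(\alpha',\beta',1)=\sum_j\mu_jp_j$ with $\mu_j\ge0$, and let $R=\sum_j\mu_jr_j$. Inequality (2) at $S'$ becomes

$$
\Phi(Y)-\Phi(S')\ge R(S')-R(Y)\qquad\text{for all }Y. \tag{6}
$$

Taking $Y=S$ gives $R(S)>R(S')\ge0$.

The number $R(S)$ is a sum of at most $I$ nonnegative terms, one for each $i\in S\triangle T$. Switching the type with the largest term gives a neighbor $Y$ of $S$ with $R(Y)\le(1-1/I)R(S)$. By (4), $\Phi(Y)\le\Phi(S')$, so (6) gives

$$
R(S')\le(1-1/I)R(S).
$$

The shared label and (5) give $R(S)\le(1+1/I)R(S')$. Hence $R(S)\le(1-1/I^2)R(S)$, contradicting $R(S)>0$. ∎

Call a poll *successful* if the current state is not an equilibrium and the polled type moves to a neighbor of value $\Phi^+$. Suppose successful polls occur at $S$ and later at $S'$. Since $\Phi$ never decreases, (4) holds. By Lemma 3, there are at most $(I+1)^8$ successful polls.

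In part 1 every move is successful. In part 2, each poll before equilibrium is successful with conditional probability at least $1/I$. The expected wait for the next success or for equilibrium is therefore at most $I$. There are at most $(I+1)^8$ such waits, since a non-equilibrium state after that many successes would allow one more. ∎

### D. Proof of Proposition 1

**Part 1.** Apply Lemma 2 with $\rho=1/2$, any $t$ with $V'(t)>0$, and all signs $+1$. Admissibility gives $H=H_{++}>0$.

For each level $l=1,\dots,m$, take two *eager* and two *reluctant* types of weight $w_l=6^l$. Set $e_i=-w_l$ for the eager types and $e_i=w_l$ for the reluctant ones. Let $z(Y)=\omega(Y)-2\sum_lw_l$. Choosing $b_i=H(e_i+2\sum_lw_l)$ gives

$$
Q(Y)/H=\tfrac12z(Y)^2-\sum_{i\in Y}\omega_ie_i+\text{constant}.
$$

With $z$ measured before the move, joining raises $Q$ if $z+\omega_i/2>e_i$. Leaving raises $Q$ if $z-\omega_i/2<e_i$.

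Call a level *loaded* if exactly its reluctant types participate, and *spent* if exactly its eager types do. Suppose $z=0$ and levels $1,\dots,l$ are loaded. We construct a path that moves only these levels, spends all of them and returns to $z=0$. Put $W=2\sum_{k<l}w_k<\frac25w_l$.

1. Spend the lower levels recursively.
2. One eager type of level $l$ joins, giving $z=w_l$. All lower reluctant types then join, giving $z=w_l+W$.
3. Both reluctant types of level $l$ leave, which improves because $w_l/2+W<w_l$. Now $z=W-w_l<-\frac35w_l$.
4. All lower eager types leave, giving $z=-w_l$.
5. The other eager type of level $l$ joins, giving $z=0$. The lower levels are loaded again, so spend them recursively once more.

Every move satisfies the stated criterion. The path lengths obey $\ell_l\ge2\ell_{l-1}+4$ with $\ell_0=0$, so $\ell_m\ge2^m$. Lemma 2 transfers the path to a population with $4m+O(1)$ types.

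**Part 2.** We use the long-path construction of Horn, Goldberg and Deb [14]. Take an induced path from $\emptyset$ in the $I$-cube. Follow it, add two new elements one at a time, and then retrace it backwards. The result is an induced path in the $(I+2)$-cube with more than twice the length. Starting from lengths $1$ and $2$ for $I=1,2$, we obtain length at least $2^{\lfloor I/2\rfloor}$ for every $I$.

Set $N_i=2^{i-1}$, $a_i=2^{-I^2}$ and $c_i=N_i/a_i$. Then $q_S=c(S)=2^{I^2}K_S$. Over all $I$ and all nonempty $S$, these precisions are distinct positive integers.

Let $V(q)=q+\psi(q)$, so that $\Phi(S)=\psi(q_S)$. Using disjoint bumps, we can prescribe arbitrary sufficiently small values at the positive integers while keeping $\psi$ smooth, $\psi(0)=0$ and $|\psi'|\le1/2$. The resulting $U$ is positive and strictly decreasing.

For each $I$, choose values that increase along the induced path and are negative off it. The only improving neighbor of a path vertex is then its successor, so every order follows the whole path. By Theorem 3, this $U$ is inadmissible. ∎
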